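# Coins are cheap to remove: a model-independent derandomization bound logarithmic in the number of random bits

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data does a learner need in order to do without its random bits? The classical answer, due to Haussler, Kearns, Littlestone and Warmuth (1991), is to extract the bits from additional examples, at a cost linear in the number $r$ of bits. Choosing the seed by hold-out validation also has a cost linear in $r$. We show that the cost is exponentially smaller. For every bounded loss and every learner that uses $r$ random bits, there is a deterministic learner that uses $\widetilde O(\log r/\varepsilon)$ additional examples and whose expected risk is at most $\varepsilon$ larger under every distribution. The additional examples may carry far fewer than $r$ bits of entropy. Consequently, a learning rate $c\,m^{-a}$ attained with $\exp(m^\beta)$ random bits, where $a+\beta<1$, is attained deterministically with the same leading constant. When examples are binary strings of mean length $d$, any amount of randomness can be removed with $O((\log\log d)^2/\varepsilon)$ examples. We also prove that the order $1/\varepsilon$ is optimal and that some dependence on $r$ is necessary. Our lower bound in $r$ is an iterated logarithm, so the exact order in $r$ remains open.

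## 1. Introduction

Many learning algorithms are randomized. They draw an initial point, shuffle the data, sample features, or draw a hypothesis from a posterior. Many theorems of learning theory, however, are stated for deterministic algorithms. Does randomization buy statistical power, and if so, how much?

For a convex loss on a convex hypothesis set, one can average the outputs over all seeds (Shalev-Shwartz et al., 2010). Without such structure, two general methods are known.

The first treats additional examples as a biased coin and extracts the seed from them (von Neumann, 1951; Haussler et al., 1991). It spends about $r/\varepsilon$ examples to remove $r$ bits at a loss of $\varepsilon$ in risk. The second tries all $2^r$ seeds and keeps the best one on a hold-out set, which takes about $r/\varepsilon^2$ examples.

Both methods preserve polynomial sample complexity. Neither guarantees the same learning rate, because a learner can use many more random bits than examples. The linear cost also looks unavoidable: a short sample need not contain $r$ bits of entropy, and it cannot rank $2^r$ arbitrary hypotheses.

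This paper settles whether the linear cost is necessary. It is not. **A block of examples whose size depends only on the target accuracy can halve the seed length of any learner**, up to an additive logarithmic term. About $\log_2 r$ halvings leave a seed short enough to be read from the order of the sample.

Our contributions are as follows.

1. We show that $r$ random bits can be removed with $O((\log r)^2/\varepsilon)$ additional examples, and also with $\widetilde O(\log r/\varepsilon)$. We assume only that the loss is bounded (Theorem 5 and Corollary 7).
2. We deduce that subexponentially many random bits do not improve even the leading constant of a polynomial learning rate, in the range given by Corollary 8.
3. For unlimited randomness on a countable data space, we bound the cost by the squared double logarithm of the mean code length of an example (Theorem 9).
4. We show that the dependence on $\varepsilon$ is optimal, that the cost is unbounded in $r$, and that the square root in our halving step cannot be improved (Theorem 11 and Proposition 13).

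## 2. Related work

The closest earlier result is the equivalence of randomized and deterministic polynomial PAC learning by Haussler et al. (1991). Their simulation is computationally efficient and ours is not. Our improvement concerns the number of examples. We know of no earlier general bound that improves their dependence on $r$ by more than a logarithmic factor.

Dvoretzky, Wald and Wolfowitz (1951) eliminate randomization from decision problems with finitely many atomless distributions. We need one rule for all distributions, including those with few atoms. Goldreich and Wigderson (2002) and Shaltiel (2011) derandomize algorithms on most inputs by taking randomness from the input, which requires the input to have enough entropy.

Randomization is known to matter in several other learning models. It changes online learnability under set-valued feedback (Raman et al., 2024) and proper learnability from positive examples (Ben-David et al., 2026a,b). Removing it from multi-distribution learning can be computationally hard (Larsen et al., 2024). Our setting is the standard one, in which the objective is the expected loss on one more example from the training distribution.

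Our proofs use several known tools:

- the tournaments of Erdős (1963);
- samplers with very few bad inputs, which are a form of randomness extractor (Zuckerman, 1997);
- leave-one-out and compression arguments (Haussler et al., 1994; Littlestone and Warmuth, 1986);
- extraction from a type class (Elias, 1972);
- the seed reduction of Newman (1991);
- the induction in the cube lemma of Shelah (1988).

Combining several strings of which only one is good resembles the mergers of Ta-Shma (1996). Theorem 9 avoids dependence on the model by placing a prior on a countable data space, a device that Suzuki and Wang (2025) use for generalization gaps. The new ingredient is the combination of a tournament with a sampler in Lemma 17, and its iteration.

**Organization of the paper.** Section 3 reduces derandomization to a selection problem. Section 4 states the upper bounds and Section 5 the lower bounds. Section 6 discusses what remains open. The longer proofs are in the appendix.

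## 3. Preliminaries

**Notation.** Write $[R]=\{1,\dots,R\}$. For $y\in[0,1]^R$, let
$$\mu(y)=\frac1R\sum_{i=1}^R y_i .$$
A *list* is a tuple $\Lambda\in[R]^M$, with repetitions allowed. We write $y|\Lambda=(y_{\Lambda_1},\dots,y_{\Lambda_M})\in[0,1]^M$.

Let $T_0(x)=x$ and $T_{j+1}(x)=2^{T_j(x)}$. Let $\log^*x$ be the least $j$ with $T_j(1)\ge x$. The notation $\widetilde O(f)$ hides factors polylogarithmic in $f$.

We use Hoeffding's (1963) inequality in the following form. The mean of $M$ independent $[0,1]$-valued variables exceeds its expectation by more than $\gamma$ with probability at most $e^{-2M\gamma^2}$.

### 3.1 Risk and seeded learners

**Definition 1 (Risk and learner).** Let $\mathcal Z$ be a measurable data space, $\mathcal H$ a hypothesis set, and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a loss. For a distribution $Q$ on $\mathcal Z$, let
$$\mathrm{Risk}_Q(h)=\mathbb E_{Z\sim Q}\,\ell(h,Z).$$
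A *learner with $k$ examples and $R$ seeds* is a map $A:\mathcal Z^k\times[R]\to\mathcal H$ such that $(S,z)\mapsto\ell(A(S,\omega),z)$ is measurable for each $\omega$. Its expected risk is
$$\mathrm{Risk}_Q(A)=\mathbb E\,\mathrm{Risk}_Q(A(S,\omega)),$$
where $S\sim Q^k$ and $\omega$ is independent and uniform on $[R]$. The learner *uses $r$ random bits* if $R=2^r$. It is *deterministic* if $R=1$.

### 3.2 Selectors and the price of determinism

Once the training sample is fixed, each further example determines a vector that records the loss of every seed. Our deterministic learner uses the additional examples only through these vectors.

**Definition 2 (Selector).** A *selector* on $n$ examples is a Borel map $\Phi:([0,1]^R)^n\to[R]$. For a distribution $P$ on $[0,1]^R$ and independent $X_1,\dots,X_n,Y\sim P$, define
$$\mathrm{Gap}(\Phi,P)=\mathbb E\big[Y_{\Phi(X_1,\dots,X_n)}-\mu(Y)\big].$$
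The *price of determinism* is
$$\Delta(R,n)=\inf_\Phi\sup_P\mathrm{Gap}(\Phi,P).$$

**Proposition 3 (From selectors to learners).** Let $\Phi$ be a selector on $n$ examples with $\mathrm{Gap}(\Phi,P)\le\varepsilon$ for every $P$. For every learner $A$ with $k$ examples and $R$ seeds, there is a deterministic learner $B$ with $k+n$ examples such that
$$\mathrm{Risk}_Q(B)\le\mathrm{Risk}_Q(A)+\varepsilon\qquad\text{for every }Q.$$

*Proof.* Put $x_S(z)=(\ell(A(S,\omega),z))_{\omega\in[R]}$ and
$$B(S,z_1,\dots,z_n)=A\big(S,\Phi(x_S(z_1),\dots,x_S(z_n))\big).$$
Condition on $S$ and apply the hypothesis to the law of $x_S(Z)$. ∎

Conversely, selection is itself a learning problem. Take $\mathcal H=[R]$, $\mathcal Z=[0,1]^R$ and $\ell(i,y)=y_i$, and let $A$ output its seed. So $\Delta(R,n)$ is exactly the worst-case increase in risk when $R$ seeds are replaced by $n$ examples.

**Example 4 (The classical selectors).** Let $R=2^r$.

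1. *Extraction* tries to output a nearly uniform seed. If $P$ has two atoms, any selector outputs at most $2^n$ different seeds. So this aim cannot be met when $n$ is much smaller than $r$.
2. *Validation* outputs a seed of least empirical loss. Let the first $R/4$ coordinates be independent fair bits, and let the others equal $1/100$. Then $\mathbb E\mu(Y)<0.14$. If $n\le r-4$, a coordinate of the first kind has empirical loss zero with probability at least $1-e^{-4}$. Validation then selects a seed of risk $1/2$, so its gap exceeds $1/3$.

## 4. Derandomization Bound Logarithmic in the Seed Length

Section 4.1 bounds the price of determinism for a given sample size. Section 4.2 converts the bound into a sufficient data length, and Section 4.3 explains the mechanism. Section 4.4 treats learners with unlimited randomness.

### 4.1 Main Theorem: An Upper Bound on the Price of Determinism

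**Theorem 5 (Derandomization bound).** Let $R\ge2$ and $n\ge600$ be integers, and put
$$J=\big\lceil\log_2(2+\log_nR)\big\rceil .$$
There is a selector $\Phi$ on $2n$ examples such that, for every distribution $P$ on $[0,1]^R$,
$$\mathrm{Gap}(\Phi,P)\le\frac{11\,J\,\min\{J,\ \ln^2n\}}{n}.$$

**Remark 6 (The bound does not depend on the model).** The selector depends only on $R$ and $n$. It needs no convexity, smoothness, margin or uniform convergence, and the data space is arbitrary. The comparison in Proposition 3 holds separately for each distribution. The output of $B$ is one of the possible outputs of $A$, so a proper learner stays proper.

### 4.2 Sufficient Data Length for Removing the Random Bits

**Corollary 7 (Number of additional examples).** There is an absolute constant $C$ with the following property. Let $A$ use $r\ge1$ random bits, let $\varepsilon\in(0,1)$, and put $\lambda=\log_2(2+r)$. There is a deterministic learner $B$ that uses at most
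$$C\,\frac{\lambda}{\varepsilon}\,\min\Big\{\lambda,\ \ln^2\frac{2\lambda}{\varepsilon}\Big\}$$
more examples than $A$ and satisfies $\mathrm{Risk}_Q(B)\le\mathrm{Risk}_Q(A)+\varepsilon$ for every $Q$.

The additional examples can be taken out of the original sample. This usually has no first-order effect on the rate.

**Corollary 8 (Preservation of learning rates).** Let $\mathcal Q$ be any family of distributions, and let $a,\beta,c>0$ with $a+\beta<1$. Suppose that for each $k$ there is a learner $A_k$ with $k$ examples and at most $\exp(k^\beta)$ random bits such that
$$\sup_{Q\in\mathcal Q}\Big(\mathrm{Risk}_Q(A_k)-\inf_{h\in\mathcal H}\mathrm{Risk}_Q(h)\Big)\le c\,k^{-a}.$$
Then there are deterministic learners with $m$ examples for which the same supremum is at most $(1+o(1))\,c\,m^{-a}$.

For the rate $m^{-1/2}$, this covers every learner that runs in time $\exp(m^{0.49})$. The classical bound, of order $r/m$, gives the same conclusion only up to about $\sqrt m$ random bits.

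### 4.3 Why can a few examples replace many random bits?

The selector neither produces a random seed nor searches for the best seed. It replaces the $R$ seeds by a list of roughly $\sqrt R$ seeds that has nearly the same average loss on a new example.

Call a list *bad* for a loss vector if the average over the list is noticeably larger than the average over all seeds. There is a family of exponentially many lists in which each loss vector has only about $\sqrt R$ bad lists. We name each list by a tuple of *keys*, and we orient every pair of keys to form a tournament.

The tournament is large enough that each example can choose a key that beats every key in the names of its own bad lists. Two examples cannot both choose a key that is dangerous for the other, because each key would then beat the other.

Hence, among $L+1$ examples, at most one is harmed by the list that the keys of the others name. By exchangeability, the test example is the harmed one with probability at most $1/(L+1)$. The argument uses no property of the distribution, and in particular no lower bound on its entropy.

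### 4.4 Bounds for Learners with Unlimited Randomness

A *general randomized learner* assigns to each $S\in\mathcal Z^k$ a probability distribution $\rho_S$ on $\mathcal H$ and outputs $h\sim\rho_S$. We assume that $\ell$ is measurable and that $S\mapsto\rho_S$ is a Markov kernel.

**Theorem 9 (Countable data spaces).** Let $\mathcal Z$ be countable, and fix $w:\mathcal Z\to(0,1]$ with $\sum_zw(z)\le1$. Write
$$H_w(Q)=\mathbb E_{Z\sim Q}\ln\frac1{w(Z)}.$$
For every general randomized learner $A$ with $k$ examples and every $n\ge600$, there is a deterministic learner $B$ with $k+3n$ examples such that, for every $Q$,
$$\mathrm{Risk}_Q(B)\le\mathrm{Risk}_Q(A)+\frac{12}{n}\Big[\log_2\big(12+2\log_n(1+H_w(Q))\big)\Big]^2 .$$

The learner $B$ does not need to know $H_w(Q)$. For finite binary strings, take $w(z)=2^{-2|z|-1}$. Then $H_w(Q)=(2d+1)\ln2$, where $d$ is the mean length of an example.

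**Corollary 10 (Finite hypothesis sets).** Let $\mathcal H$ be finite, let $\mathcal Z$ be arbitrary, and let $n\ge600$. For every general randomized learner $A$, there is a deterministic learner $B$ with $2n$ additional examples such that, for every $Q$,
$$\mathrm{Risk}_Q(B)\le\mathrm{Risk}_Q(A)+\frac{12}{n}\big\lceil\log_2(3+\log_n|\mathcal H|)\big\rceil^2 .$$

**Table 1.** Additional examples that suffice for an increase of at most $\varepsilon$ in risk, for large $r$, $|\mathcal H|$ and $d$. In the last two rows, extraction is applied after the seed reductions of Appendix B.

| Assumption | Seed extraction | This paper |
|---|---|---|
| $r$ random bits | $O(r/\varepsilon)$ | $O((\log r)^2/\varepsilon)$ and $\widetilde O(\log r/\varepsilon)$ |
| Finite hypothesis set | $\widetilde O(\log\lvert\mathcal H\rvert/\varepsilon)$ | $O((\log\log\lvert\mathcal H\rvert)^2/\varepsilon)$ |
| Strings of mean length $d$ | $\widetilde O(\log d/\varepsilon)$ | $O((\log\log d)^2/\varepsilon)$ |

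## 5. Lower Bounds on the Price of Determinism

Theorem 5 raises two questions. Can the gap decrease faster than $1/n$? Can the dependence on the seed length be removed? Both answers are negative.

**Theorem 11 (Lower bound).** For all $R\ge2$ and $n\ge1$,
$$\Delta(R,n)\ge\frac1{16n}.$$
Moreover, if $r$ and $N$ are integers with $1\le N\le2n$ and $r\ge T_{N+2}(n)$, then
$$\Delta(2^r,n)\ge\frac N{8n}.$$
In particular,
$$\Delta(2^r,n)\ge\min\Big\{\frac14,\ \frac{\log^*r-\log^*n-3}{8n}\Big\}.$$

**Remark 12 (Code length cannot be replaced by entropy).** The hard distribution has at most $N+1$ atoms. With $N=2n$, the gap is at least $1/4$, although the Shannon entropy is at most $\ln(2n+1)$. Theorem 9 would therefore be false with the entropy of $Q$ in place of $H_w(Q)$.

The next result shows that the square root in Section 4.3 is optimal up to a logarithmic factor. It applies even when a list is only required to contain one good seed.

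**Proposition 13 (The square root is necessary).** Suppose that each $x\subseteq[R]$ with $|x|\le R/2$ is assigned a list $\Lambda(x)\in[R]^M$. Suppose also that, for any two such sets $x,y$, possibly equal, either $\Lambda(x)$ has an entry outside $y$ or $\Lambda(y)$ has an entry outside $x$. Then
$$M(M\log_2R+1)>R/2 .$$

## 6. Limitations, discussion, and open questions

### 6.1 The exact dependence on the seed length is not determined

For a fixed $\varepsilon<1/4$, the worst-case number of examples needed to remove $r$ bits lies between $\Omega(\log^*r)$ and $\widetilde O(\log r)$. We have not closed this gap. Proposition 13 limits one step of our method, and it is not a lower bound for arbitrary selectors.

The tower in Theorem 11 comes from the same induction as the tower in Shelah's cube lemma. Sharpening the bounds in that lemma is known to be difficult (Conlon et al., 2015).

### 6.2 Is the construction computationally efficient?

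No. The selector evaluates all $2^r$ seeds, and it finds its tournaments and samplers by finite exhaustive search. Our results concern the statistical value of randomness and do not address its computational value.

### 6.3 The guarantee concerns expected risk

Properties that are defined through randomization, such as differential privacy, are not preserved. The deterministic learner also uses the order of its sample, both to split it and to extract the last bits. We do not know whether the same bounds can be reached by a learner that depends only on the histogram of the whole sample.

## 7. Contents of the Appendix

Appendix A proves Theorem 5. Appendix B proves the results on unlimited randomness from Section 4.4. Appendix C proves the remaining corollaries and the lower bounds.

## 8. Conclusion

For any bounded loss, the random bits of a learner can be replaced by a number of examples that is nearly logarithmic in the number of bits. The increase in risk has the optimal order $1/n$ in the number $n$ of additional examples. The proof uses exchangeability to halve the seed length repeatedly, so it applies even when the data contain too little entropy to simulate the seed. The exact dependence on the seed length, between an iterated logarithm and a logarithm, is left open.

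## Appendix A. Proof of Theorem 5

### A.1 Idea of the proof

Fix $n\ge600$ and let $G=\{0,1/n,\dots,1\}$. We work with loss vectors whose coordinates lie in $G$, and we account for rounding in Section A.7. All the sets involved are then finite, so every choice below can be fixed in advance and every map is measurable.

Sections A.2 and A.3 supply a tournament and a sampler. Section A.4 combines them into a step that reduces $R$ seeds to $O(n^4\sqrt R)$ seeds. Section A.5 performs $J$ such steps with the first $n$ examples, leaving at most $16n^9$ seeds. Section A.6 selects one of these with the other $n$ examples.

### A.2 Two facts about tournaments

In a *tournament*, exactly one of any two distinct vertices beats the other, and no vertex beats itself. Both lemmas of this section are classical.

**Lemma 14 (Erdős, 1963).** For every integer $t\ge1$, there is a tournament on $8^t$ vertices in which every set of at most $t$ vertices is beaten by a common vertex.

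*Proof.* Put $K=8^t$ and orient the pairs independently at random. A fixed set of $t$ vertices is beaten by no common vertex with probability $(1-2^{-t})^{K-t}$. The union bound gives a total probability of at most
$$K^t\exp\big(-(K-t)2^{-t}\big)\le\exp\big(t^2\ln8-4^t+\tfrac12\big)<1,$$
where we used $t2^{-t}\le\frac12$ and $4^t\ge4t^2$. Every smaller set is contained in a set of $t$ vertices. ∎

Call a relation $\triangleright$ *complete* if $x\triangleright y$ or $y\triangleright x$ for all $x,y$, including $x=y$. We read $x\triangleright y$ as "$x$ protects $y$".

**Lemma 15 (Domination).** For a complete relation on $N\ge1$ elements, there is a set of at most $\lfloor\log_2N\rfloor+1$ elements such that every element is protected by a member of the set.

*Proof.* At least $N(N+1)/2$ ordered pairs belong to the relation. So some element protects more than half of the elements. Select it, delete everything it protects, and repeat on the remainder. After $j$ selections, fewer than $N/2^j$ elements remain. ∎

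### A.3 A sampler with few bad inputs

Call $\Lambda\in[R]^M$ *bad* for $y\in G^R$ if $\mu(y|\Lambda)>\mu(y)+1/n$.

**Lemma 16.** Let $I$ be a nonempty finite set, and let $s,M$ be positive integers with
$$\frac{2M}{n^2}>\ln|I|+\frac Rs\ln(n+1).\tag{A.1}$$
There are lists $\Lambda_u\in[R]^M$, $u\in I$, such that for every $y\in G^R$, the list $\Lambda_u$ is bad for $y$ for fewer than $s$ indices $u$.

*Proof.* Draw all entries of all lists independently and uniformly from $[R]$. For fixed $y$ and $u$, Hoeffding's inequality shows that $\Lambda_u$ is bad for $y$ with probability at most $e^{-2M/n^2}$. For fixed $y$, these events are independent over $u$. Hence the probability that some $y$ has at least $s$ bad indices is at most
$$(n+1)^R\,|I|^s\,e^{-2Ms/n^2},$$
which is less than one by (A.1). ∎

### A.4 Halving the seed length

**Lemma 17 (Halving).** Let $R\ge1$ and $1\le L\le n$ be integers, and put $M=\lceil3n^4\sqrt R\,\rceil$. There are a complete relation $\triangleright$ on $G^R$ and a map $\Lambda:(G^R)^L\to[R]^M$ with the following property. Whenever $x_i\triangleright y$ for at least one $i\in[L]$,
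$$\mu\big(y\,|\,\Lambda(x_1,\dots,x_L)\big)\le\mu(y)+\frac1n .$$

*Proof.* Put $s=\lceil\sqrt R\,\rceil\le2\sqrt R$. Let $\mathcal K$ be the vertex set of the tournament of Lemma 14 with $t=sL$. We call its elements keys. Put $I=\mathcal K^L$. Then
$$\ln|I|+\frac Rs\ln(n+1)\le sL^2\ln8+n\sqrt R<6n^2\sqrt R\le\frac{2M}{n^2}.$$
So Lemma 16 provides lists $\Lambda_u$ indexed by the tuples $u\in\mathcal K^L$.

For $y\in G^R$, let $D(y)$ be the set of keys that occur in some tuple $u$ for which $\Lambda_u$ is bad for $y$. There are fewer than $s$ such tuples, so $|D(y)|\le sL=t$. Choose a key $\kappa(y)$ that beats every key of $D(y)$. Define
$$x\triangleright y\iff\kappa(x)\notin D(y),
\qquad
\Lambda(x_1,\dots,x_L)=\Lambda_{(\kappa(x_1),\dots,\kappa(x_L))}.$$

Suppose that neither $x\triangleright y$ nor $y\triangleright x$. Since $\kappa(x)\in D(y)$, the key $\kappa(y)$ beats $\kappa(x)$. Since $\kappa(y)\in D(x)$, the key $\kappa(x)$ beats $\kappa(y)$. This is impossible in a tournament, whether or not the two keys are equal. So the relation is complete.

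Finally, suppose that $x_i\triangleright y$. The tuple $(\kappa(x_1),\dots,\kappa(x_L))$ then contains a key outside $D(y)$. By the definition of $D(y)$, the list of this tuple is not bad for $y$. ∎

### A.5 Iterating the halving step

Let $J$ be as in Theorem 5. Put $R_0=R$ and $R_j=\lceil3n^4\sqrt{R_{j-1}}\,\rceil$. Since $R_j\le4n^4\sqrt{R_{j-1}}$, we have
$$\frac{R_j}{16n^8}\le\Big(\frac{R_{j-1}}{16n^8}\Big)^{1/2}.$$
Together with $2^J\ge\log_nR$, this gives
$$R_J\le16n^8R^{2^{-J}}\le16n^9.\tag{A.2}$$

Fix $L\in[n]$. For $j\in[J]$, let $\triangleright_j$ and $\Lambda^j$ be given by Lemma 17 with $R_{j-1}$ in place of $R$.

A *plan* is an array $(x_{j,i})_{j\in[J],\,i\in[L]}$ of vectors in $G^R$. It defines successive restrictions of every $y\in G^R$, including its own entries, by
$$y^{(0)}=y,\qquad
y^{(j)}=y^{(j-1)}\,\big|\,\Lambda^j\big(x_{j,1}^{(j-1)},\dots,x_{j,L}^{(j-1)}\big)\in G^{R_j}.$$
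The map $y\mapsto y^{(j)}$ depends only on the first $j$ rows of the plan. It is the restriction of $y$ to a list in $[R]^{R_j}$.

Say that $y$ is *protected in round $j$* if $x_{j,i}^{(j-1)}\triangleright_j y^{(j-1)}$ for some $i$. Call $y$ *safe* if it is protected in every round. By Lemma 17, and because all coordinates lie in $[0,1]$,
$$\mu(y^{(J)})\le\mu(y)+\frac Jn+\mathbf 1\{y\text{ is not safe}\}.\tag{A.3}$$

**Lemma 18 (Choosing a plan).** Let $X_1,\dots,X_n,Y$ be independent with a common law $P$ on $G^R$. In each case below, there are a value of $L$ and a deterministic rule, neither depending on $P$, that form a plan from $X_1,\dots,X_n$ with the stated property.

(a) If $J\le n$, then $\Pr(Y\text{ is not safe})\le J^2/n$.

(b) If $4J\ln^2n\le n$, then $\Pr(Y\text{ is not safe})\le4J\ln^2n/n$.

*Proof.* (a) Put $L=\lfloor n/J\rfloor$ and fill the rows with disjoint blocks of the sample. Condition on the first $j-1$ rows. The $L+1$ vectors
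$$x_{j,1}^{(j-1)},\dots,x_{j,L}^{(j-1)},\ Y^{(j-1)}$$
are then independent and identically distributed.

By completeness, at most one of these $L+1$ positions holds a vector that is protected by none of the other $L$. By exchangeability, $Y$ is unprotected in round $j$ with probability at most $1/(L+1)\le J/n$. Summing over the $J$ rounds proves (a).

(b) Put $L=\lfloor\log_2n\rfloor+1$. Since $n\ge600$, we have $L\le1.6\ln n$.

We choose the rows in order, using the whole sample in every round. Once the first $j-1$ rows are fixed, the relation $X_p^{(j-1)}\triangleright_jX_q^{(j-1)}$ is complete on the indices $p,q\in[n]$. By Lemma 15, some $L$ examples, with repetitions if needed, protect all $n$ examples in round $j$. Take the lexicographically first such tuple of indices, and let these examples form row $j$. Under the resulting plan, every $X_p$ is safe.

Put $v=JL$, so that $v\le n/2$. For a fixed array of indices $\mathbf i\in[n]^{J\times L}$, let $U_{\mathbf i}$ be the set of vectors that are not safe under the plan formed by the examples with these indices. This set is determined by at most $v$ examples, and it is independent of the others. Hence, for $u>0$,
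$$\Pr\big(P(U_{\mathbf i})>u\text{ and no example lies in }U_{\mathbf i}\big)\le e^{-u(n-v)}.$$

Let $U$ be the set of vectors that are not safe under the chosen plan. A union bound over the $n^v$ arrays gives
$$\Pr(P(U)>u)\le\min\{1,\ n^ve^{-u(n-v)}\}.$$
Integrating over $u$,
$$\Pr(Y\in U)=\mathbb E\,P(U)\le\frac{v\ln n+1}{n-v}\le\frac{3.2J\ln^2n+2}{n}\le\frac{4J\ln^2n}{n}.\qquad∎$$

### A.6 Reading the last bits from the type class

The next selector uses the rank of a sequence among its rearrangements, as in Elias (1972). Nearly constant samples are treated separately.

**Lemma 19.** If $R'\le16n^9$, there is a selector on $n$ examples whose gap is at most $22/n$ for every distribution on $G^{R'}$.

*Proof.* Let $E$ be the event that some vector $x^*$ occurs at least $n-20$ times among $X_1,\dots,X_n$. This event depends only on the histogram of the sample.

*On $E$,* output the first coordinate $i$ at which $x^*$ is smallest. Then $x^*_i\le\mu(x^*)$, so
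$$Y_i-\mu(Y)\le\mathbf 1\{Y\ne x^*\}.$$
Suppose that $E$ holds and $Y\ne x^*$. Then $x^*$ is the majority value of the $n+1$ vectors $X_1,\dots,X_n,Y$, at most $21$ of them differ from it, and $Y$ is one of those. By exchangeability, this has probability at most $21/(n+1)$.

*Off $E$,* every vector occurs fewer than $n-20$ times. We claim that some set of distinct vectors has a total count $p$ with $20\le p\le n-20$. If some vector occurs at least $20$ times, take that vector alone. Otherwise, add vectors until the total first reaches $20$. It is then below $40$, which proves the claim.

The number $W$ of sequences with the observed histogram therefore satisfies
$$W\ge\binom np\ge\binom n{20}\ge\Big(\frac n{20}\Big)^{20}=n^{10}\Big(\frac n{400}\Big)^{10}\ge16n^{10}\ge nR'.$$
Given the histogram, the lexicographic rank of the sample among these sequences is uniform on $\{0,\dots,W-1\}$. Output one plus the remainder of this rank modulo $R'$. Each coordinate is selected with conditional probability at most
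$$\frac1{R'}+\frac1W\le\frac{1+1/n}{R'}.$$
Since $Y$ is independent of the sample, the conditional gap is at most $\mathbb E\mu(Y)/n\le1/n$.

Adding the two cases proves the lemma. ∎

### A.7 Completion of the proof of Theorem 5

Round every coordinate of every loss vector down to $G$. If $Y'$ is the rounding of $Y$, then for every $i$,
$$Y_i-\mu(Y)\le Y'_i-\mu(Y')+\frac1n.$$
So rounding costs at most $1/n$, and we work with the rounded vectors from now on.

Put $\theta=\min\{J,\ln^2n\}$. If $J\le\ln^2n$, form a plan from the first $n$ examples by Lemma 18(a). Otherwise, we may assume $11J\ln^2n<n$, because every gap is at most one, and we use Lemma 18(b). In both cases, (A.3) gives
$$\mathbb E\mu(Y^{(J)})\le\mathbb E\mu(Y)+\frac{J+4J\theta}{n}.$$

Given the first $n$ examples, the vectors $X_{n+1}^{(J)},\dots,X_{2n}^{(J)},Y^{(J)}$ are independent and identically distributed in $G^{R_J}$. By (A.2), Lemma 19 applies to them. It selects a position in the final list, and we output the element of $[R]$ at that position. The total gap, including rounding, is at most
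$$\frac{1+J+4J\theta+22}{n}.$$
Since $J\ge2$ and $\theta\ge2$, we have $J+23\le14J\le7J\theta$. The gap is therefore at most $11J\theta/n$. ∎

## Appendix B. Details for Learners with Unlimited Randomness

### B.1 Case where the data space is countable

*Proof of Theorem 9.* Let $S$ consist of the first $k$ examples. Let $\tau$ be the largest value of $\ln(1/w(z))$ among the next $n$ examples, and put
$$\mathcal Z_\tau=\{z:\ln(1/w(z))\le\tau\}.$$
Since $\sum_zw(z)\le1$, we have $|\mathcal Z_\tau|\le e^\tau$. By exchangeability, a new example lies outside $\mathcal Z_\tau$ with probability at most $1/(n+1)$.

Put $R=\lceil n^2(\tau+1)\rceil$. Following Newman (1991), consider $R$ independent draws from $\rho_S$. Since $e^\tau e^{-2R/n^2}<1$, Hoeffding's inequality and a union bound show that there are $h_1,\dots,h_R$ with
$$\frac1R\sum_{i=1}^R\ell(h_i,z)\le\mathbb E_{h\sim\rho_S}\ell(h,z)+\frac1n\qquad\text{for all }z\in\mathcal Z_\tau .$$
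Fix such a list in advance for each of the countably many pairs $(S,\tau)$.

The learner $B$ applies Theorem 5 to this list, using the last $2n$ examples. Conditioning on $(S,\tau)$ and then averaging, we obtain
$$\mathrm{Risk}_Q(B)\le\mathrm{Risk}_Q(A)+\frac{2+11\,\mathbb EJ^2}{n},
\qquad J\le\log_2(4+2\log_nR).$$

We may assume that $H=H_w(Q)$ is finite. Since $\mathbb E\tau\le nH$,
$$\mathbb ER\le2n^2(nH+1)\le n^4(1+H).$$
By Jensen's inequality, $\mathbb E\log_nR\le4+\log_n(1+H)$. The function $u\mapsto[\log_2(4+2u)]^2$ is increasing and concave for $u\ge0$. A second application of Jensen's inequality gives
$$\mathbb EJ^2\le\big[\log_2\big(12+2\log_n(1+H)\big)\big]^2 .$$
The right-hand side exceeds $2$, so the theorem follows. ∎

### B.2 Case where the hypothesis set is finite

*Proof of Corollary 10.* Put $R=n|\mathcal H|$. Given $S$, assign $\lfloor R\rho_S(h)\rfloor$ seeds to each hypothesis $h$. At most $|\mathcal H|$ seeds remain, and we assign them to a fixed hypothesis. This increases the risk by at most $|\mathcal H|/R=1/n$.

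Apply Theorem 5 and Proposition 3, with $J=\lceil\log_2(3+\log_n|\mathcal H|)\rceil$. The total increase is at most $(1+11J^2)/n\le12J^2/n$. ∎

## Appendix C. Proofs of the Remaining Results

*Proof of Corollary 7.* For $R=2^r$ and $n\ge600$, we have $J\le\lceil\lambda\rceil\le2\lambda$. The bound of Theorem 5 is therefore at most $\varepsilon$ if either
$$n\ge\frac{44\lambda^2}{\varepsilon}\qquad\text{or}\qquad\frac n{\ln^2n}\ge\frac{22\lambda}{\varepsilon}.$$
The second condition holds for $n=\lceil C'(\lambda/\varepsilon)\ln^2(2\lambda/\varepsilon)\rceil$ with a large enough absolute constant $C'$. Take the smaller of the two values of $n$, raise it to $600$ if necessary, and apply Proposition 3. ∎

*Proof of Corollary 8.* Choose $\sigma$ with $a+\beta<\sigma<1$. For large $m$, put $n=\lceil m^\sigma\rceil$ and $k=m-2n$. Apply Theorem 5 and Proposition 3 to $A_k$. Here $J=O(m^\beta)$, so the risk increases by
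$$O(m^{\beta-\sigma}\ln^2m)=o(m^{-a}),$$
uniformly in $Q$. Also, $k^{-a}=(1+o(1))m^{-a}$. ∎

*Proof of Theorem 11.* Fix a selector $\Phi$ on $n$ examples.

*First bound.* Put $i=\Phi(0,\dots,0)$ and $q=1/(4n)$. Let $P$ give mass $q$ to the $i$-th unit vector and the remaining mass to the zero vector. Then
$$\mathrm{Gap}(\Phi,P)\ge q(1-q)^n-\frac qR\ge\frac{3q}4-\frac q2=\frac1{16n}.$$

*Second bound.* Put $R=2^r$ and $M=(N+1)^n$. Let $b_1$ be the least power of two that is at least $4M$, and put $b_{j+1}=b_j2^{b_j}$. Then
$$4b_1\le32(2n+1)^n\le2^{5+2n^2}\le2^{2^{n+2}}\le T_4(n),
\qquad 4b_{j+1}\le2^{4b_j}.$$
Hence $b_N\le T_{N+3}(n)\le R$. Each of $b_1,\dots,b_N$ is a power of two, so each divides $R$.

For $j\in[N]$, partition $[R]$ into $b_j$ equal blocks. Let $\mathcal F_j$ be the family of unions of exactly $b_j/4$ of these blocks. Then $|\mathcal F_j|\le2^{b_j}$, and
$$\frac{b_j}4=\frac{b_1}4\prod_{i<j}2^{b_i}\ge M\prod_{i<j}|\mathcal F_i|.\tag{C.1}$$

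Given sets $z_i\in\mathcal F_i$ for all $i\ne j$, let $g_j((z_i)_{i\ne j})$ be the set of outputs of $\Phi$ on all samples whose entries are the zero vector or indicator vectors of these sets. It has at most $M$ elements.

We choose $z_N,z_{N-1},\dots,z_1$ in this order, as in Shelah's cube lemma. Suppose that $z_{j+1},\dots,z_N$ have been chosen. Take the union of the sets $g_j$ over all possible values of $z_1,\dots,z_{j-1}$. By (C.1), this union has at most $b_j/4$ elements, so we can choose $z_j\in\mathcal F_j$ containing it. When all the sets have been chosen,
$$g_j\big((z_i)_{i\ne j}\big)\subseteq z_j\qquad\text{for every }j\in[N].\tag{C.2}$$

Put $q=1/(2n)$, so that $Nq\le1$. To draw from $P$, first draw a label that equals each $j\in[N]$ with probability $q$ and equals $0$ otherwise. Output the indicator vector of $z_j$ for label $j$, and the zero vector for label $0$. Each $z_j$ has density $1/4$, so $\mathbb E\mu(Y)=Nq/4$.

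If $Y$ has label $j\in[N]$ and no example has that label, then (C.2) shows that the selected coordinate of $Y$ equals one. Therefore
$$\mathrm{Gap}(\Phi,P)\ge Nq(1-q)^n-\frac{Nq}4\ge\frac{Nq}4=\frac N{8n}.$$

*Last statement.* Put $N=\min\{2n,\ \log^*r-\log^*n-3\}$. If $N\le0$, the first bound suffices. Otherwise,
$$T_{N+2}(n)\le T_{N+2+\log^*n}(1)\le T_{\log^*r-1}(1)<r,$$
and the second bound applies. ∎

*Proof of Proposition 13.* For lists $a,b\in[R]^M$, write $b\triangleright a$ if there is no set $x$ with $|x|\le R/2$ such that $\Lambda(x)=a$ and all entries of $b$ lie in $x$.

This relation is complete. Otherwise, there would be sets $x,y$ such that all entries of $\Lambda(y)$ lie in $x$ and all entries of $\Lambda(x)$ lie in $y$, contrary to the hypothesis.

By Lemma 15, there is a family $\mathcal D$ of at most $M\log_2R+1$ lists such that every list is protected by a member of $\mathcal D$. Let $x$ be the set of all entries of the members of $\mathcal D$. If $|x|\le R/2$, then no member of $\mathcal D$ protects $\Lambda(x)$, which is a contradiction. Hence
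$$R/2<|x|\le M(M\log_2R+1).\qquad∎$$
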